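\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Model-free Nearly Optimal Control of Smooth Constrained-Input Nonlinear Systems Based on Safe Exploration from the Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An actor-critic algorithm is proposed that learns a nearly optimal policy for an unknown, possibly unstable, constrained-input system from one trajectory. It needs no reset, no initial stabilizing controller and no persistent excitation. We assume that the system and its optimal value function are smooth with a known bound, the linearization is controllable, the state is measured without noise and starts in a fixed neighborhood of the origin, and the reconstruction error of the $N$-neuron networks is below an inverse polynomial in $N$. The state then never leaves a prescribed sublevel set of the optimal value function. For every sufficiently small accuracy $\eta$ above a floor set by the reconstruction error, the weights change $O(N\log(1/\eta))$ times, and $k$ exploration signals of bounded length are processed in time $O(k\log(1/\eta)+N^3\log^4(1/\eta))$. At the end state of each signal that stays in a slightly smaller sublevel set, the network errors are $O(\eta)$ and the excess cost is $O(\eta^2\log(1/\eta))$. An example shows that some restriction on the initial state is necessary.
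\end{abstract}

\section{Introduction}

Optimal regulation with bounded actuators leads to a Hamilton-Jacobi-Bellman (HJB) equation. Adaptive dynamic programming and reinforcement learning (RL) approximate its solution with neural networks (NNs) trained on measured data. For an unstable system, the input bound also makes collecting the data dangerous. There may be states from which no input leads back to the origin, and the learner has to avoid them without knowing where they are.

Policy iteration for this problem was developed in \cite{AL}, given a model and an admissible initial policy. Online methods with recorded data followed, for a known input matrix \cite{MLN} or known dynamics \cite{VMH}. Off-policy iteration \cite{Luo} needs no model but starts from an admissible policy. Value iteration \cite{BJ} needs no such policy but assumes sufficiently exciting data. The recent predefined-time method \cite{VD} assumes a known input matrix and a rank condition on the recorded data.

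Zhao and Guo \cite{ZG} proposed a synchronous actor-critic law that uses neither a model nor an initial stabilizing controller. Their Theorem 1 states that the state and the estimation errors are uniformly ultimately bounded, provided that the NNs are large, the reinforcement interval is small and the regressor is persistently exciting. The last condition is a hypothesis on the closed-loop trajectory itself. Their bound on the state does not tend to zero with the reconstruction error, and neither the learning time nor the cost of the learned policy is estimated.

Safety during learning has mainly been proved with the help of a learned model, as in \cite{Berk}. The closest result known to us is that of Prajapat \emph{et al.} \cite{Praj}, who obtain safety and near-optimality without resets for noisy discrete-time systems with a finite planning horizon. They need a kernel model class for the dynamics and a known invariant safe set with a terminal policy. Each iteration solves a robust optimal control problem, and their bound on the number of iterations grows at least as the inverse square of the tolerance. For general deterministic decision processes, linearly representable optimal value functions do not suffice for efficient learning unless $\mathrm{NP}=\mathrm{RP}$ \cite{Kane}. The least-squares methods of \cite{DMQ,Du} use resets and a gap between the best action and the others, which is absent for continuous inputs.

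In this paper we keep the problem and the two approximated functions of \cite{ZG}, and change the exploration and the tuning law. The excitation hypothesis is removed. Ultimate boundedness is replaced by confinement to a prescribed set at all times, errors that vanish with the reconstruction error at the explored end states, and a nearly quadratic bound on the excess cost. The learning time for given exploration signals is polynomial in the number of neurons and in the logarithm of the accuracy, with exponents independent of the state dimension. In exchange, we require more smoothness than \cite{ZG}, a known bound on the problem data, a controllable linearization and an initial state near the origin. Only the linearization at the origin is identified.

Several ingredients are borrowed. Testing a least-squares uncertainty along a rollout, and moving on to a state where the test fails, comes from \cite{DMQ,Du,Yin}. The second-order effect of policy errors is classical and is used for RL in \cite{DW}. Learning outward from the goal appears in \cite{Berk,Flo}, and returning to a stored state before exploring appears in \cite{Eco}. Our contribution is to show that smoothness can replace the action gap, and that the whole recursion can be carried out safely on the saturated system itself.

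Section \ref{sec2} formulates the problem. Section \ref{sec3} gives the algorithm and the main theorem, which is proved in Section \ref{sec4}. Section \ref{sec5} examines the hypotheses in two cases.

\section{Problem Formulation}
\label{sec2}

The system is
\begin{equation}
\label{system}
\dot x=f(x)+g(x)u,\qquad x(0)=\xi\in\mathbb R^n,\qquad u(t)\in\mathcal U=[-\lambda,\lambda]^m,
\end{equation}
where $f$ and $g$ are unknown and locally Lipschitz, and $f(0)=0$. The state is measured exactly. With a known positive definite function $Q$ and a known matrix $R=\operatorname{diag}(r_1,\dots,r_m)\succ0$, the performance index is \cite{Lys}
\begin{equation}
J(\xi,u)=\int_0^\infty\big(Q(x)+U(u)\big)\,{\rm d}t,\qquad
U(u)=2\lambda\sum_{i=1}^m r_i\int_0^{u_i}\tanh^{-1}(s/\lambda)\,{\rm d}s .
\end{equation}
The function $U$ is finite, nonnegative and even on $\mathcal U$. The optimal value $V^*(\xi)\in[0,\infty]$ is the infimum of $J$ over the measurable inputs for which $x(t)\to0$.

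Write $\sigma(v)=\lambda\tanh(v/\lambda)$, componentwise, and
\[
\Psi(v)=\max_{u\in\mathcal U}\{2v^\top Ru-U(u)\}=2\lambda^2\sum_{i=1}^m r_i\ln\cosh(v_i/\lambda).
\]
The maximum is attained at $u=\sigma(v)$. The HJB equation and the optimal policy are
\begin{equation}
\label{HJB}
Q+\nabla V^{*\top}f-\Psi(v^*)=0,\qquad v^*=-\tfrac12R^{-1}g^\top\nabla V^*,\qquad u^*=\sigma(v^*).
\end{equation}
Let $D(u,v)=U(u)-2v^\top Ru+\Psi(v)\ge0$. Wherever \eqref{HJB} holds, every trajectory satisfies
\begin{equation}
\label{identity}
\frac{\rm d}{{\rm d}t}V^*(x)+Q(x)+U(u)=D\big(u,v^*(x)\big).
\end{equation}
The integral of \eqref{identity} is a version, for arbitrary inputs, of the exploration equation in \cite{Lee,ZG}. Since $\nabla^2\Psi\preceq2R$,
\begin{equation}
\label{quad}
D(\sigma(v'),v)=\Psi(v)-\Psi(v')-\nabla\Psi(v')^\top(v-v')\le\|R\|\,\|v-v'\|^2 .
\end{equation}

The user chooses a level $c>0$ and a margin $b>0$. The state must be kept in the set
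\[
\Omega=\{x:V^*(x)\le c+3b\},
\]
whose shape is unknown to the learner. The user indicates where to learn by supplying exploration signals, which need not be safe.

\begin{defn}
An exploration signal is a measurable function $e:[0,T]\to\mathcal U$, with any length $T>0$. Let $x_e$ be the trajectory from the origin under $u=e$. The signal is inner if $V^*(x_e(t))\le c$ on $[0,T]$. The set $\mathcal R$ consists of the end states $x_e(T)$ of all signals with $V^*(x_e(t))<c$ on $[0,T]$.
\end{defn}

Along a trajectory, $V^*$ is at most its final value plus the cost of the trajectory. As $c$ grows, the sets $\mathcal R$ therefore exhaust all states that are reachable from the origin and have a finite optimal value.

\section{Online Reinforcement Learning Algorithm with Safe Exploration}
\label{sec3}

As in \cite{ZG}, the critic approximates $V^*$ and the actor approximates $v^*$. We stack the activation functions of both NNs into one vector $\phi:\mathbb R^n\to\mathbb R^N$ and write
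\begin{equation}
\label{NN}
F^*(x):=\begin{bmatrix}V^*(x)\\ v^*(x)\end{bmatrix}=W^\top\phi(x)+\varepsilon(x).
\end{equation}
Norms are Euclidean or induced, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{assum}
\label{assum1}
The set $\Omega$ is compact, and a number $L\ge1$ is known for which the following hold. Here $\mathcal O$ is the open $1/L$-neighborhood of $\Omega$.

a. On $\mathcal O$ we have $f,g\in C^2$ and $Q,V^*\in C^3$. These functions and their derivatives up to the stated orders are bounded by $L$. Equation \eqref{HJB} holds on $\mathcal O$, and $Q(x),V^*(x)\ge\|x\|^2/L$ there.

b. For $A=\nabla f(0)$ and $B=g(0)$, the $n$-th singular value of $[B,AB,\dots,A^{n-1}B]$ is at least $1/L$.

c. On $\mathcal O$ we have $\phi\in C^2$, and $\phi,\nabla\phi,\nabla^2\phi$ are bounded by $L$. Moreover $\|W\|_F\le L$.
\end{assum}

The reconstruction error is measured by
\[
\bar\varepsilon=\sup_{x\in\Omega}\|\varepsilon(x)\|+\|\nabla\varepsilon(0)\| .
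\]
The NNs are not required to approximate $f$, $g$ or the value function of any other policy. The matrix $A$ may be unstable. Both examples in \cite{ZG} have unstable, controllable linearizations.

The algorithm uses a small constant $\theta$ and an accuracy $\eta\in(0,1)$. Put
\[
\ell=1+\ln(1/\eta),\qquad \gamma_0=\theta(N\ell)^{-4}.
\]
Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^m$.

\paragraph{Start-up.}
A test of amplitude $\kappa$ applies the constant inputs $0,\kappa\mathbf 1_1,\dots,\kappa\mathbf 1_m$ in turn, each for time $1/(m+1)$. With time counted from the start of the test, it computes
\[
z(t)=\int_0^t\begin{bmatrix}x\\u\end{bmatrix}{\rm d}\tau,\qquad
[\hat A,\hat B]=\Big(\int_0^1(x(t)-x(0))z^\top{\rm d}t\Big)\Big(\int_0^1zz^\top{\rm d}t\Big)^{-1}.
\]
It then sets $\hat K=-R^{-1}\hat B^\top\hat P$, where $\hat P$ is the stabilizing solution of the algebraic Riccati equation for $(\hat A,\hat B,Q_0,R)$ and $Q_0=\frac12\nabla^2Q(0)$. The start-up runs a test of amplitude $\theta$, applies $u=\sigma(\hat Kx)$ until $\|x\|\le\eta^2$, and runs a test of amplitude $\eta^2$. After that $\hat K$ is fixed.

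\paragraph{Tuning law.}
Let $\psi(x)=\phi(x)-\phi(0)-\nabla\phi(0)x$. The critic and the actor are
\begin{equation}
\hat F(x)=\begin{bmatrix}\hat V(x)\\ \hat v(x)\end{bmatrix}
=\begin{bmatrix}0\\ \hat Kx\end{bmatrix}+\hat W^\top\psi(x),\qquad \hat u(x)=\sigma(\hat v(x)).
\end{equation}
We also keep an $N\times N$ matrix $\Sigma$, initially $I$, and define the \emph{width}
\[
\omega(x)=\big(\psi(x)^\top\Sigma^{-1}\psi(x)\big)^{1/2}.
\]
Given a state $y$ with $\omega(y)=\gamma$ and an estimate $\bar F$ of $F^*(y)$, both NNs are updated at once by
\begin{equation}
\label{law}
\hat W^+=\hat W+\frac{\Sigma^{-1}\psi(y)}{2\gamma^2}\big(\bar F-\hat F(y)\big)^\top,\qquad
\Sigma^+=\Sigma+\frac{\psi(y)\psi(y)^\top}{\gamma^2}.
\end{equation}

\paragraph{Episodes and probes.}
For a signal of length $T$, let $\delta=\exp(-(T+\ell)/\theta)$. An \emph{episode} starts with $\|x\|\le\delta$, applies a given open-loop input, and then applies $\hat u$ until $\|x\|\le\delta$. The last part is its \emph{return}. Each episode starts where the previous one ended.

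To \emph{mark} a return at level $\gamma$ is to store its last state $y$ with $\omega(y)=\gamma$. We also store the cost $\bar V$ of the rest of that return, and the \emph{route} of $y$, which is the input applied from the start of the episode until $y$.

A \emph{probe} of $y$ is an episode whose input is the route of $y$ followed by a constant pulse $\pm\lambda\mathbf 1_i$ of duration $\tau$. Let $\rho_i^\pm(\tau)$ be the integral of $Q+U$ over the pulse and the return, and let $G_i=\rho_i^+-\rho_i^-$. The $4m$ probes with $\tau\in\{s,2s\}$ give the estimate
\begin{equation}
\label{label}
\bar F=\begin{bmatrix}\bar V\\ \bar v\end{bmatrix},\qquad
\bar v_i=\frac{G_i(2s)-4G_i(s)}{8\lambda r_is},\qquad s=\gamma^{6/7}.
\end{equation}

\paragraph{Processing a signal $e$.}
Apply $\hat u$ for one time unit, and then until $\|x\|\le\delta$. Put $M=\lceil T/\theta\rceil$, $t_j=jT/M$ and $j=1$.
\begin{enumerate}
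\item[S1.] Run the episode with input $e|_{[0,t_j]}$. If $\omega\le\eta$ on its return, go to S4. Otherwise set $\gamma=\eta$ and mark the return at level $\gamma$.
\item[S2.] Run the $4m$ probes of the marked state, and let $\gamma^+=\min\{2\gamma,\gamma_0\}$. Suppose that one of their returns has $\omega>\gamma^+$ at a time at least $\gamma^{1/3}$ after that return began. Then mark that return at level $\gamma^+$, replace $\gamma$ by $\gamma^+$, and repeat S2.
\item[S3.] If there is no such return, apply \eqref{law} with \eqref{label} at the marked state and go to S1.
\item[S4.] If the cost of the return exceeds $c+b$, the signal is \emph{abandoned}. Otherwise it is \emph{completed} if $j=M$. If it is neither abandoned nor completed, increase $j$ by one and go to S1.
\end{enumerate}
When no signal is being processed, the input is $\hat u$. Given $\psi(x)$, evaluating $\omega$ or performing an update takes $O(N^2+Nm)$ arithmetic operations.

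\begin{thm}
\label{thm1}
There are constants $\theta\in(0,1)$ and $C$, depending only on $n,m,\lambda,R,c,b,L$, with the following property. Let Assumption \ref{assum1} hold, let $\|\xi\|\le\theta$ and $\|\hat W(0)\|_F\le L$, and let
\begin{equation}
\label{cond}
\theta^{-1}(N\ell)^{1/2}\,\bar\varepsilon\ \le\ \eta\ \le\ \theta(N\ell)^{-4}.
\end{equation}
Then, for every finite or infinite sequence of exploration signals:
\begin{enumerate}
\item[1)] $x(t)\in\Omega$, $u(t)\in\mathcal U$ and $\|\hat W(t)\|_F\le C$ for all $t\ge0$. After the last signal, if there is one, $x(t)\to0$ exponentially.
\item[2)] There are at most $CN\ell$ updates in total. If the first $k$ signals have length at most $T$, they are completed or abandoned by time
\[
C(T+\ell)\big(k(T+1)+(N\ell)^3\big).
\]
\item[3)] Every inner signal $e$ is completed. At all later times, and for every $x$ within distance $\eta$ of its end state $x_e(T)$,
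\begin{equation}
\label{accuracy}
\|\hat F(x)-F^*(x)\|+\|\hat u(x)-u^*(x)\|\le C\eta,\qquad
J(x,\hat u)\le V^*(x)+C\eta^2\ell .
\end{equation}
Here $\hat u$ is used with frozen weights, and it steers $x$ to the origin exponentially inside $\Omega$.
\item[4)] Suppose that the sequence lists all piecewise constant signals with rational lengths, rational switching times and values in $\mathcal U\cap\lambda\mathbb Q^m$. Then the weights are constant after a finite time, and the final weights satisfy \eqref{accuracy} on all of $\mathcal R$.
\end{enumerate}
\end{thm}

If $\bar\varepsilon=0$, every sufficiently small $\eta$ satisfies \eqref{cond}. No bound on the time in part 4) is claimed. The next corollary gives guarantees at new states within the time of part 2).

\begin{cor}
\label{cor1}
Under the hypotheses of Theorem \ref{thm1}, the following hold.

a. Let $k$ signals be drawn independently from any distribution, and take the weights held just before a uniformly chosen one of them. The probability that a fresh signal is inner and that these weights violate \eqref{accuracy} at its end state is at most $CN\ell/k$.

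b. If the end states $y_1,\dots,y_k$ of completed inner signals satisfy $\frac1k\sum_j\psi(y_j)\psi(y_j)^\top\succeq\beta I$ with $\beta>0$, then from that time on
\[
\|W-\hat W\|_F+\sup_\Omega\|\hat F-F^*\|\le C\eta/\sqrt\beta .
\]
\end{cor}

\section{Proof of Theorem \ref{thm1}}
\label{sec4}

In this section, $C$, $C_1$, $a$, $a_1$, $d_0,d_1,d_2$ and the constants in $O(\cdot)$ are positive and depend only on $n,m,\lambda,R,c,b,L$. They do not depend on $\theta$, which is chosen last and small enough for finitely many requirements. Constants that also depend on $\theta$ are written $C_\theta$. By \eqref{cond}, $\bar\varepsilon\le\eta\le\gamma_0\le\theta$.

Consider a function that is bounded on $\mathcal O$ together with its derivative. It satisfies a Lipschitz bound between any point of $\Omega$ and any point of $\mathcal O$: use the segment if the distance is less than $1/L$, and boundedness otherwise. In the same way, Taylor's formula gives on $\mathcal O$
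\begin{equation}
\label{taylor}
V^*(x)+\|\psi(x)\|+\|v^*(x)-Kx\|\le C\|x\|^2,\qquad \|\nabla V^*(x)\|\le C\|x\|,
\end{equation}
where $K=\nabla v^*(0)$. Also $\|x\|\le L$ on $\mathcal O$. Fix $a$ such that $aV^*(x)\le\|x\|^2/(2L)$ on $\mathcal O$.

Let $P=\frac12\nabla^2V^*(0)$, so that $I/L\preceq P\preceq LI$ and $K=-R^{-1}B^\top P$. The quadratic part of \eqref{HJB} is the Riccati equation for $(A,B,Q_0,R)$. With $A_c=A+BK$ it reads
\begin{equation}
\label{ric}
A_c^\top P+PA_c=-Q_0-K^\top RK\preceq-I/L .
\end{equation}
Hence $P$ is its stabilizing solution.

\begin{lem}
\label{lem1}
The start-up lasts at most $C\ell$ and keeps $\|x\|\le C\theta$. It ends with $\|x\|\le C\eta^2$ and $\|\hat K-K\|\le C\eta^2$.
\end{lem}

\begin{proof}
Consider a test of amplitude $\kappa\le\theta$ that starts with $\|x(0)\|\le\kappa$. Gronwall's inequality gives $\|x\|\le C\kappa$ on $[0,1]$, so $\dot x=Ax+Bu+O(\kappa^2)$. Therefore $z/\kappa=z^\circ+O(\kappa)$, where $z^\circ$ belongs to the test of amplitude one on the linear system $(A,B)$, started at $x(0)/\kappa$.

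The matrix $\int_0^1z^\circ z^{\circ\top}{\rm d}t$ is positive definite. Indeed, a null vector $(p,q)$ gives $p^\top x^\circ+q^\top u^\circ=0$ almost everywhere. The state $x^\circ$ is continuous and the jumps of $u^\circ$ span $\mathbb R^m$, so $q=0$. Differentiating $p^\top x^\circ=0$ shows that $(A^\top p,B^\top p)$ is again a null vector. By induction $p^\top A^jB=0$ for all $j$, so $p=0$.

The triples $(A,B,x(0)/\kappa)$ allowed by Assumption \ref{assum1} lie in a compact set on which $(A,B)$ is controllable. Thus $\int_0^1zz^\top{\rm d}t\succeq\kappa^2I/C$ for small $\theta$. Since $x(t)-x(0)=[A,B]z(t)+O(\kappa^2)$, we obtain $[\hat A,\hat B]=[A,B]+O(\kappa)$.

The stabilizing Riccati solution is a smooth function of $(A,B,Q_0)$ for controllable pairs and $Q_0\succ0$. This follows from the implicit function theorem, because the derivative of the equation is the Lyapunov operator of a Hurwitz matrix. Compactness now gives $\|\hat K-K\|\le C\kappa$.

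Between the two tests, \eqref{identity}, \eqref{quad} and \eqref{taylor} give
\[
\dot V^*\le-\|x\|^2/L+C(\theta+\|x\|)^2\|x\|^2\le-aV^*
\]
in a fixed neighborhood of the origin. So the state remains $O(\theta)$ and reaches $\|x\|\le\eta^2$ within time $C\ell$. Apply the preceding estimates with $\kappa=\eta^2$.
\end{proof}

Subtracting from \eqref{NN} its affine part at the origin, and using Lemma \ref{lem1}, we get
\begin{equation}
\label{model}
F^*(x)=\begin{bmatrix}0\\ \hat Kx\end{bmatrix}+W^\top\psi(x)+O(\bar\varepsilon+\eta^2),\qquad x\in\Omega .
\end{equation}
Since $\Sigma\succeq I$ and $\Sigma$ only increases, the width is $C$-Lipschitz on $\Omega$, satisfies $\omega(x)\le C\|x\|^2$, and never increases at an update.

Call an update \emph{valid} if $y\in\Omega$, $\eta\le\gamma\le\gamma_0$ and $\|\bar F-F^*(y)\|\le\gamma^{9/8}$. In Lemmas \ref{lem2}--\ref{lem4} we assume that all updates made so far are valid. This is verified afterwards by induction.

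\begin{lem}
\label{lem2}
The number of updates is at most $CN\ell$, and $\|\hat W\|_F\le C$. With $\tilde W=W-\hat W$, every $x\in\Omega$ satisfies
\begin{equation}
\label{err}
\|\tilde W^\top\psi(x)\|\le C\omega(x),\qquad \|\hat F(x)-F^*(x)\|\le C(\omega(x)+\eta).
\end{equation}
\end{lem}

\begin{proof}
At an update put $\bar\psi=\psi(y)/\gamma$. Then $\bar\psi^\top\Sigma^{-1}\bar\psi=1$, so $\det\Sigma$ doubles. After $k$ updates,
\[
2^k=\det\Sigma\le(\operatorname{tr}\Sigma/N)^N\le\big(1+Ck/(N\eta^2)\big)^N .
\]
Hence $(k/N)\ln2\le\ln(1+Ck/N)+2\ell$, which gives $k\le CN\ell$.

Consider the Lyapunov function $\mathcal L=\operatorname{tr}(\tilde W^\top\Sigma\tilde W)$, which is initially at most $4L^2$. Write $(\bar F-\hat F(y))/\gamma=p+\nu$ with $p=\tilde W^\top\bar\psi$. Validity, \eqref{model} and \eqref{cond} give
\[
\|\nu\|\le\gamma_0^{1/8}+C(\bar\varepsilon+\eta^2)/\eta\le C\theta^{1/8}(N\ell)^{-1/2}.
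\]
By \eqref{law}, $\tilde W^+=\tilde W-\frac12\Sigma^{-1}\bar\psi(p+\nu)^\top$. Therefore
\[
\mathcal L^+=\mathcal L-p^\top(p+\nu)+\tfrac14\|p+\nu\|^2+\tfrac14\|p-\nu\|^2
=\mathcal L+\|\nu\|^2-\tfrac12\|p+\nu\|^2 .
\]
Summing over the updates yields $\mathcal L\le4L^2+C\theta^{1/4}\le C$. Finally, $\|\tilde W\|_F^2\le\mathcal L$ and $\|\tilde W^\top\psi(x)\|\le\mathcal L^{1/2}\omega(x)$. Combine these with \eqref{model}.
\end{proof}

For $\gamma\ge\eta$, call a state $z$ \emph{$\gamma$-certified} if the following holds for the present or some earlier value of $(\hat W,\Sigma)$: the trajectory from $z$ under that actor stays in $\Omega$ for all time, and that width is at most $\gamma$ along it. The origin is $\eta$-certified. The next lemma shows that a certificate remains useful after the weights have changed.

\begin{lem}
\label{lem3}
There are constants $d_0,d_1$ such that the following hold.

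a. Suppose that a trajectory under $\hat u$ satisfies $x\in\Omega$ and $\omega(x)\le\gamma$ on a time interval, where $\eta\le\gamma\le d_1$. Then on that interval
\[
\dot V^*\le-aV^*,\qquad \int D(\hat u,v^*)\,{\rm d}t\le C\gamma^2\ln(1/\gamma).
\]

b. Suppose that $z$ is $\gamma$-certified, $V^*(z')<c+3b$ and $d:=\gamma+\|z'-z\|\le d_0$. Then the trajectory from $z'$ under the present actor satisfies, for all $t\ge0$,
\[
\omega(x(t))\le Cd,\qquad V^*(x(t))\le\exp(-at)\,V^*(z').
\]
\end{lem}

\begin{proof}
a. By \eqref{err}, $\|\hat v-v^*\|\le C\gamma$. By \eqref{taylor} and Lemmas \ref{lem1} and \ref{lem2}, also $\|\hat v-v^*\|\le C(\|x\|^2+\eta^2\|x\|)$. Use the first bound for $\|x\|\ge\sqrt\gamma$ and the second otherwise, to get $\|\hat v-v^*\|\le C\sqrt\gamma\|x\|$. Then \eqref{quad} gives
\[
D(\hat u,v^*)\le C\min\{\gamma^2,\gamma\|x\|^2\}.
\]
For small $d_1$, \eqref{identity} yields $\dot V^*\le-\|x\|^2/(2L)\le-aV^*$. So $\|x\|^2\le C\exp(-at)$, with $t$ counted from the start of the interval. Split the integral at $t=a^{-1}\ln(1/\gamma)$.

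b. Let $X$ be the trajectory that certifies $z$. Part a, applied to the actor that generates $X$, gives $\int_0^\infty\|X\|\,{\rm d}t\le C$. Let $\Phi=f+g\hat u$ be the present closed-loop field. Widths do not increase, so by \eqref{err} both actors are within $C\gamma$ of $u^*$ along $X$. Hence $\|\dot X-\Phi(X)\|\le C\gamma$.

The field $\Phi$ has bounded derivatives up to order two, and $\nabla\Phi(0)=A+B\hat K$. Thus $\|\nabla\Phi(p)-A_c\|\le C(\|p\|+\eta)$ on $\mathcal O$. Put $\zeta=x-X$ and $\|\zeta\|_P=(\zeta^\top P\zeta)^{1/2}$. As long as $x\in\Omega$ and $\|\zeta\|\le d_2<1/L$, \eqref{ric} gives, almost everywhere,
\[
\frac{\rm d}{{\rm d}t}\|\zeta\|_P\le\big(-2a_1+C(\|X\|+d_2+\eta)\big)\|\zeta\|_P+C\gamma .
\]
Take $d_2$ and $\theta$ so small that $C(d_2+\eta)\le a_1$. Gronwall's inequality and $\int\|X\|\le C$ then give $\|\zeta\|\le Cd$, uniformly in time. Consequently $\omega(x)\le\gamma+C\|\zeta\|\le Cd$.

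Choose $d_0$ so that these two bounds are below $d_2$ and $d_1$, respectively. By part a, $\dot V^*\le-aV^*$. Hence neither $\|\zeta\|=d_2$ nor $V^*(x)=c+3b$ is ever reached, and the estimates hold for all $t\ge0$.
\end{proof}

Apply part b with $z=0$. From $\|x\|\le\delta$, the actor keeps $\|x\|\le C\delta$, and so $\omega\le C\delta^2<\eta$. Two consequences follow for a return that stays in $\Omega$. If $\omega\le\eta$ on it, its initial state is $\eta$-certified. If $\omega$ exceeds $\gamma\ge\eta$ at some time, its mark at level $\gamma$ exists, comes later, and is $\gamma$-certified.

The next lemma is the central step. A round of probes either produces an estimate much more accurate than the width, or produces a new mark with a lower optimal value.

\begin{lem}
\label{lem4}
Let $y$ be marked at level $\gamma\in[\eta,\gamma_0]$ on a return of the present actor that stays in $\Omega$, and let $V^*(y)\le c+2b$. Suppose that every pulse in S2 starts within $\eta^2$ of $y$. Then:

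a. All returns of the probes end, and $V^*\le V^*(y)+Cs$ on the pulses and the returns.

b. If S2 marks a state $y^+$ at time $t$ after the start of a return, then $t\ge\gamma^{1/3}$ and $V^*(y^+)\le\exp(-at/2)V^*(y)$.

c. If S2 marks no state, the update in S3 is valid.
\end{lem}

\begin{proof}
Since $\gamma=\omega(y)\le C\|y\|^2$, we have $s/\|y\|\le C\gamma^{5/14}$. Every state $z'$ on a pulse is within $Cs$ of $y$. By \eqref{taylor},
\begin{equation}
\label{rise}
V^*(z')\le V^*(y)+Cs\|y\|\le V^*(y)\exp(C\gamma^{5/14}).
\end{equation}
Apply Lemma \ref{lem3}b with $z=y$ and with $z'$ the end of the pulse. On the return, $\omega\le Cs$ and $V^*$ decays at rate $a$. This proves a.

In b, the bound $t\ge\gamma^{1/3}$ is part of the rule in S2. Because $5/14>1/3$, we have $C\gamma^{5/14}\le at/2$ for small $\theta$. Now use \eqref{rise}.

For c, first estimate the integral of $D$ over the return of a probe. Up to time $\gamma^{1/3}$ we have $D\le Cs^2$, by \eqref{quad} and \eqref{err}. Afterwards $\omega\le2\gamma$, so Lemma \ref{lem3}a applies. The integral is therefore $O(E)$, where
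\[
E=s^2\gamma^{1/3}+\gamma^2\ln(1/\gamma).
\]
Let $x^\pm$ be the trajectory that starts exactly at $y$ under the input $\pm\lambda\mathbf 1_i$. The actual pulse stays within $C\eta^2$ of it, and $V^*\le C\delta^2$ at the end of the return. Both of these errors are $O(E)$. Integrating \eqref{identity} gives
\[
\rho_i^\pm(\tau)=V^*(y)+\int_0^\tau D\big(\pm\lambda\mathbf 1_i,v^*(x^\pm(t))\big)\,{\rm d}t+O(E).
\]
Hence $G_i(\tau)=\int_0^\tau h\,{\rm d}t+O(E)$ for $\tau\in\{s,2s\}$, with
\[
h(t)=D\big(\lambda\mathbf 1_i,v^*(x^+(t))\big)-D\big(-\lambda\mathbf 1_i,v^*(x^-(t))\big).
\]
As $U$ is even, $h(0)=-4\lambda r_iv_i^*(y)$. The functions $v^*$ and $x^\pm$ have bounded derivatives up to order two, so $|h''|\le C$. The terms in $h'(0)$ cancel in
\[
\int_0^{2s}h\,{\rm d}t-4\int_0^sh\,{\rm d}t=-2sh(0)+O(s^3).
\]
By \eqref{label},
\[
|\bar v_i-v_i^*(y)|\le C(s^2+E/s)=C\big(\gamma^{12/7}+\gamma^{25/21}+\gamma^{8/7}\ln(1/\gamma)\big).
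\]
For the critic, \eqref{identity} and Lemma \ref{lem3}a give $|\bar V-V^*(y)|\le C\gamma^2\ln(1/\gamma)$. All these exponents exceed $9/8$, and $\gamma\le\theta$. So $\|\bar F-F^*(y)\|\le\gamma^{9/8}$ for small $\theta$.
\end{proof}

\paragraph{Safety and validity.}
Fix a signal of length $T$, and let $C_1$ be the constant determined after \eqref{chain} below. Consider two trajectories that start in the ball $\|x\|\le\delta$ and receive the same input for a time at most $T+C_1\ell$. If one of them stays in $\Omega$, Gronwall's inequality bounds their distance by
\begin{equation}
\label{replay}
2\delta\exp\big(C(T+C_1\ell)\big)\le\eta^2
\end{equation}
for small $\theta$. In particular, the other one stays in $\mathcal O$.

We prove the following by induction over the episodes. All updates are valid, and all open-loop inputs last at most $T+C_1\ell$. Moreover, $V^*\le c+2b$ on the last piece $[t_{j-1},t_j]$ of each input in S1, on each pulse, and on each return. Any other part of an episode repeats a part of one of these three kinds in an earlier episode, with the same input from the start. There \eqref{replay} gives $V^*\le c+2b+C\eta^2<c+3b$. So the induction also shows that $x\in\Omega$.

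Let $z_0=0$, and let $z_j$ be the initial state of the return that leads to S4 at step $j$. Each $z_j$ is $\eta$-certified. If the signal is not abandoned at step $j$, then \eqref{identity} and $D\ge0$ give $V^*(z_j)\le c+b+C\delta^2$.

Consider an episode in S1 at step $j$. By \eqref{replay}, its state at time $t_{j-1}$ is within $\eta^2$ of $z_{j-1}$. On $[t_{j-1},t_j]$ it is therefore within $C\theta$ of $z_{j-1}$, and $V^*\le c+b+C\theta$. Lemma \ref{lem3}b applies with $z=z_{j-1}$. Thus $V^*$ decays at rate $a$ on the return.

Suppose that this return is marked at $y_0$, and that S2 has produced further marks $y_1,\dots,y_i$. Let $\tau_0,\dots,\tau_i$ be their times, each counted from the start of its own return. By Lemma \ref{lem4}b for the preceding rounds, and because $\eta\le\omega(y_i)\le CV^*(y_i)$,
\begin{equation}
\label{chain}
\eta/C\le V^*(y_i)\le(c+b+C\theta)\exp\big(-a(\tau_0+\dots+\tau_i)/2\big).
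\end{equation}
Hence $\tau_0+\dots+\tau_i\le C\ell$. The route of $y_i$ consists of $e|_{[0,t_j]}$, these parts of returns, and one pulse before each part except the first. Such a pulse lasts at most $2\gamma^{6/7}\le2\gamma^{1/3}$, which is at most twice the duration of the part that follows it. So the route and one more pulse last at most $T+C_1\ell$, with $C_1$ independent of $\theta$.

Now \eqref{replay} and \eqref{chain} verify the hypotheses of Lemma \ref{lem4} at $y_i$. Its pulses and returns satisfy $V^*\le c+b+C\theta^{6/7}\le c+2b$, and an update made at $y_i$ is valid. This closes the induction.

The start-up stays in $\Omega$ by Lemma \ref{lem1}, and its inputs lie in $\mathcal U$ if $\theta\le\lambda$. All other inputs lie in $\mathcal U$ by construction. Before, between and after the signals, the actor starts from $\|x\|\le C\eta^2$, and Lemma \ref{lem3}b applies with $z=0$. Together with Lemma \ref{lem2}, this proves part 1).

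\paragraph{Learning time.}
Lemma \ref{lem2} bounds the number of updates. In one chain of marks, at most $C\ell$ have level below $\gamma_0$, since the level doubles. Marks at level $\gamma_0$ satisfy $V^*\ge\gamma_0/C$, and passing from one to the next multiplies $V^*$ by at most $\exp(-a\gamma_0^{1/3}/2)$. So a chain contains at most
\[
C\ell+C\gamma_0^{-1/3}\ln(1/\gamma_0)\le C\ell+C\gamma_0^{-1/2}\le C_\theta(N\ell)^2
\]
marks, and it ends with an update. The total number of probes is therefore at most $C_\theta(N\ell)^3$.

Each episode in S1 either starts a chain or leads to S4. The first $k$ signals thus have at most $CN\ell+k\lceil T/\theta\rceil$ such episodes. An episode, or the wait before a signal, lasts at most $C_\theta(T+\ell)$, because $V^*$ decays at rate $a$ under the actor. Adding the start-up proves part 2).

\paragraph{Accuracy.}
Let $e$ be inner. By \eqref{replay}, $\|z_j-x_e(t_j)\|\le\eta^2$. By \eqref{identity} and Lemma \ref{lem3}a, the cost examined in S4 is at most $c+C\eta^2\ell\le c+b$. So $e$ is completed, and $z_M$ is $\eta$-certified from then on.

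If $\|x-x_e(T)\|\le\eta$, Lemma \ref{lem3}b applies with $z=z_M$, $z'=x$ and $d\le3\eta$, for every later value of the weights. The trajectory from $x$ converges exponentially inside $\Omega$, and $\omega\le C\eta$ along it. The first bound in \eqref{accuracy} follows from \eqref{err}, since $\sigma$ is $1$-Lipschitz. The second follows from \eqref{identity} and Lemma \ref{lem3}a. This proves part 3).

Every signal can be approximated in $L^1$, and in length, by signals from the list in part 4). By Gronwall's inequality and the strict inequality in the definition of $\mathcal R$, the end states of the listed inner signals come arbitrarily close to every point of $\mathcal R$. The closure of $\mathcal R$ is compact, so finitely many of them come within $\eta$ of every point of $\mathcal R$. Parts 2) and 3) now give part 4). Fixing $\theta$ completes the proof of Theorem \ref{thm1}. \hfill$\square$

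\begin{proof}[Proof of Corollary \ref{cor1}]
a. Suppose that the weights held before an inner signal violate \eqref{accuracy} at its end state. By part 3), that signal causes an update. This happens for at most $CN\ell$ of the $k$ signals. Each signal is independent of the weights held before it, so it can serve as the fresh signal. Take expectations and divide by $k$.

b. The proof of part 3) gives $\omega(y_j)\le C\eta$. By \eqref{err},
\[
\beta\|\tilde W\|_F^2\le\frac1k\sum_j\|\tilde W^\top\psi(y_j)\|^2\le C\eta^2 .
\]
The bound on $\Omega$ follows from \eqref{model} and $\beta\le C$.
\end{proof}

\section{Examples}
\label{sec5}

The two cases below are analytic, and no simulation is reported. The first shows that \eqref{cond} can be met by enlarging the NNs, as in the condition $N>N_0$ of \cite{ZG}. The second concerns the initial state.

\subsection{Case 1: Infinitely Differentiable Systems}

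Let parts a and b of Assumption \ref{assum1} hold, with $g,V^*\in C^\infty(\mathcal O)$. Multiply $F^*$ by a smooth cutoff that is supported in $\mathcal O$ and equals one near $\Omega$. Extend the result with period $4L$ in each coordinate. As activation functions take
\[
(1+\|k\|)^{-n-2}\cos\frac{\pi k^\top x}{2L},\qquad (1+\|k\|)^{-n-2}\sin\frac{\pi k^\top x}{2L},
\]
with $k\in\mathbb Z^n$ ranging over a centered ball.

The vector $\phi$ and its first two derivatives are bounded uniformly in $N$. The Fourier coefficients of the extension decay faster than every power of $\|k\|$. Hence $\|W\|_F$ is bounded uniformly in $N$, and $\bar\varepsilon=O(N^{-j})$ for every $j$. So Assumption \ref{assum1} holds with a larger constant that is independent of $N$. For each $j\ge5$, the accuracy $\eta=N^{-j}$ satisfies \eqref{cond} for all $N$ above some $N_0$. This $N_0$ depends on $j$ and on the system, and it may be exponentially large in $n$.

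\subsection{Case 2: A Distant Initial State}

\begin{prop}
\label{prop1}
There are two systems with the same cost and the same activation functions, both satisfying Assumption \ref{assum1} with $\bar\varepsilon=0$, and a state $\xi$ with $V^*(\xi)\le c$ for both, with the following property. Every deterministic causal controller started at $\xi$ produces an unbounded trajectory on at least one of the two systems.
\end{prop}

\begin{proof}
Let $n=m=2$, $\lambda=1$ and $R=I$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Choose a smooth $H$ with $H(t)=0$ for $t\le1$ and $H(t)=6/t$ for $t\ge2$. The two systems are
\[
\dot x_1=-x_1+\chi(x_1)u_1,\qquad
\dot x_2=\big(1-\tfrac12\chi(x_1)\big)x_2+u_2\mp\big(H(x_1)+x_1H'(x_1)\big).
\]
With $z=x_2\mp H(x_1)$, both second equations become $\dot z=(1-\frac12\chi(x_1))z+u_2$.

The map $p\mapsto(2/p)\ln\cosh(p/2)=\int_0^1\tanh(pt/2)\,{\rm d}t$ is an odd increasing diffeomorphism from $\mathbb R$ onto $(-1,1)$. Let $p(z)$ be its inverse and let $S(z)=\int_0^zp$. Then $S$ is even, and $S(z)\to\infty$ as $|z|\to1$, because $|p(z)|\sim2\ln2/(1-|z|)$. Take $\xi=(12,0)$, $c=72+S(\frac12)$ and $b=1$. Let $q$ be smooth and positive definite on $\mathbb R$, with $q(z)=zp(z)$ whenever $S(z)\le c+4$. The common state cost is
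\[
Q(x)=x_1^2+2\ln\cosh\big(\tfrac12\chi(x_1)x_1\big)+\tfrac12\chi(x_1)q(x_2).
\]

We have $z=x_2$ wherever $\chi\ne0$, and $zp(z)=2\ln\cosh(p(z)/2)$. So $V=\frac12x_1^2+S(z)$ solves \eqref{HJB} on the compact set $\{V\le c+4\}$. Apply \eqref{identity}, with $V$ in place of $V^*$, to the final stay of a convergent trajectory in this set. It shows that $V^*\ge V$ inside the set and $V^*\ge c+4$ outside it. The feedback in \eqref{HJB} attains $V$, so $V^*=V$ inside the set, and $V^*(\xi)=c$.

Both $Q$ and $V$ have positive definite Hessians at the origin, and $B=I$. As activation functions take smooth extensions of the components of $F^*$ for both systems. Then Assumption \ref{assum1} holds for large $L$, with $N=6$ and $\bar\varepsilon=0$.

Up to time $\ln6$ we have $x_1=12\exp(-t)\ge2$, where the two systems coincide. The controller therefore produces the same value $x_2(\ln6)$ for both. At that time $z=x_2\mp3$, so $|z|\ge3$ for one sign. For that system, $\frac{\rm d}{{\rm d}t}|z|\ge|z|/2-1$ from then on. Since $H$ is bounded, the state diverges.
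\end{proof}

So the condition $\|\xi\|\le\theta$ cannot be replaced by $\xi\in\Omega$ for any deterministic algorithm. The proposition does not show that our radius $\theta$ is the largest possible.

\section{Conclusion}

A model-free actor-critic method has been given for smooth constrained-input systems with a smooth value function, a controllable linearization and an initial state near the origin. With sufficiently accurate NNs, it keeps the state in a prescribed sublevel set and learns a nearly optimal policy, without resets, persistent excitation or an initial stabilizing controller. The time needed for given exploration signals is polynomial in the number of neurons and in the logarithm of the accuracy. The constants have not been optimized and can be very large. The analysis relies on noise-free, repeatable experiments, and its extension to disturbed systems is left open.

\end{document}
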